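\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eb}{\overline{\epsilon}}
\newcommand{\nb}{\overline{\nu}}
\newcommand{\fs}{f^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Worst-Case Tracking Error of $\ell_1$ Dynamic Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basis pursuit de-noising with dynamic filtering (BPDN-DF) is one of the simplest causal estimators of a time-varying sparse signal, yet its accuracy has been studied only through upper bounds. This paper determines its worst-case error under the restricted isometry property (RIP), Lipschitz dynamics and bounded disturbances. We reduce one step of the filter, in any dimension, to a convex program in two variables. Iterating that program gives upper and lower bounds on the steady-state error, and on the whole descent to it, which differ only by a shift of two in the RIP order. The result holds for every RIP constant. It excludes only contractive systems for which the filter has a worse guarantee than ignoring the measurements. On an explicit range of errors we also obtain the worst case in closed form, with equality at every time step. This corrects and sharpens the bound of Charles, Balavoine and Rozell, and removes its restriction on the signal energy.
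\end{abstract}

\section{Introduction}

Sparsity models make it possible to estimate a high-dimensional signal from few linear measurements. When the signal changes over time, a model of its evolution supplies a second source of information. A dynamic filter combines the two causally, so the error made at one step becomes part of the input to the next. Any slack in a single-step analysis is compounded by this feedback, and can decide whether the filter is judged stable at all.

We consider $S$-sparse states $z_n\in\R^N$ and measurements $y_n\in\R^M$ that obey
\begin{equation}
z_n=f_n(z_{n-1})+\nu_n,\qquad y_n=G_nz_n+\epsilon_n, \label{eq:model}
\end{equation}
with $f_n$ and $G_n$ known. The sparsity basis is taken to be orthonormal and is absorbed into $f_n$ and $G_n$. For $\gamma,\kappa>0$, the BPDN-DF estimate \cite{CARR,SAP,CBR} is
\begin{equation}
\widehat z_n=\arg\min_z\ \|y_n-G_nz\|^2+\gamma\|z\|_1+\kappa\|z-f_n(\widehat z_{n-1})\|^2, \label{eq:filter}
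\end{equation}
where unmarked norms are Euclidean. Its error is $e_n=\widehat z_n-z_n$.

In this paper we ask how large $\|e_n\|$ can actually be. We first show that the answer is governed by a scalar recursion built from a two-variable program (Theorem~\ref{thm:main}). We then solve the recursion on an explicit range of errors, which gives a bound of the form proposed in \cite{CBR} with optimal constants (Theorem~\ref{thm:closed}). Finally, we describe its behavior for large errors (Theorem~\ref{thm:large}).

\section{Background and Related Work}

\subsection{Sparse Signal Estimation}

A matrix $G$ satisfies RIP$(K,\delta)$ \cite{CT} if
\[
(1-\delta)\|u\|^2\le\|Gu\|^2\le(1+\delta)\|u\|^2
\]
for all $K$-sparse $u$. For $K=tS$, constrained $\ell_1$ minimization stably recovers all $S$-sparse vectors when $\delta<\delta_\star(t)$, where
\[
\delta_\star(t)=\frac{t}{4-t}\quad(t\le4/3),\qquad \delta_\star(t)=\sqrt{1-1/t}\quad(t\ge4/3).
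\]
These thresholds are sharp \cite{DG,CZ,ZL}. Error bounds for the penalized problem are also available up to $\delta_\star$, most recently in \cite{RYZ}. What is sharp in these results is the admissible range of $\delta$. Our subject is the value of the worst-case error at each $\delta$. Exact values have been studied for large Gaussian matrices with random noise \cite{DMM}, which is a different model.

We use two ideas from this literature. The first is that RIP counterexamples can be built from rank-one perturbations of a multiple of the identity \cite{DG,CZ}. Our main step shows that, up to the shift in order, such matrices are also the worst ones for \eqref{eq:filter}. The second is that a matrix whose small principal submatrices are positive semidefinite (PSD) is nearly PSD. Versions of this appear in Oliveira's transfer principle \cite{Oli} and in the work of Blekherman et al.\ \cite{BDMS,BDSS}. Lemma~\ref{lem:local} is a refinement with a separate weight for each coordinate. Its proof uses induction on Schur complements, a device also used in \cite{BDSS}.

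\subsection{Sparsity in Dynamic Signals}

Time-invariant error bounds are known for iterative soft thresholding with a moving target \cite{BRR}, and for modified compressed sensing under slow support change \cite{ZV}. Dynamic mirror descent has regret guarantees \cite{HW}. Later filters have improved on BPDN-DF empirically by changing the way in which the prediction enters the cost \cite{EMD,SBL}. Surveys are given in \cite{VZ,Survey}. For the estimator \eqref{eq:filter} itself, the guarantees we know of are those of \cite{CR} and \cite{CBR}. Neither comes with a lower bound.

\section{Worst-Case Error of BPDN-DF}

The closest earlier result is \cite[Theorem~III.1]{CBR}. It assumes RIP$(S+2q,\delta)$, $\fs$-Lipschitz dynamics, $\|\epsilon_n\|\le\eb$, $\|\nu_n\|\le\nb$ and $\|z_n\|\le b$. In the convergent case $\beta<1$, it asserts that
\begin{equation}
\|e_n\|\le\beta^n\|e_0\|+(1-\beta^n)C \label{eq:old}
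\end{equation}
whenever $C\le b$, where
\[
\beta=\frac{\kappa\fs}{1+\kappa-\delta},\qquad
C=\frac{(1+\delta)(1+\kappa)\gamma\sqrt q+\sqrt{1+\delta}\,\eb+\kappa\nb}{1+\kappa-\delta-\kappa\fs}.
\]

The proof relies on a further inequality, in \cite[Lemma~VII.1]{CBR}, that is absent from the statement. With the step size chosen there, that inequality forces $C>b$. Without it, \eqref{eq:old} is false. To see this, take identity dynamics, no disturbances, and a fixed RIP matrix with a unit null vector $u$. Choose $i$ with $u_i\ne0$, let $z_n$ be $b$ times the $i$th basis vector, and let $\widehat z_0=0$. The optimality condition for \eqref{eq:filter} gives $|\ip{u}{e_n-e_{n-1}}|\le\gamma\|u\|_1/(2\kappa)$, so
\[
\|e_n\|\ge b|u_i|-n\gamma\|u\|_1/(2\kappa).
\]
Fixing $n$ with $\beta^n<|u_i|$ and letting $b\to\infty$ contradicts \eqref{eq:old}. A correct description must therefore let the rate of contraction depend on the size of the error.

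Fix integers $S\ge1$ and $K\ge S+2$, and fix $0<\delta<1$, $\gamma,\kappa>0$ and $\fs,\eb,\nb,r_0\ge0$. Let $\E_n(K)$ be the supremum of $\|e_n\|$ over all dimensions and all systems \eqref{eq:model} such that $\|e_0\|\le r_0$ and, at every time $j$:
\begin{itemize}
\item $z_j$ is $S$-sparse and $G_j$ satisfies RIP$(K,\delta)$;
\item $f_j$ is $\fs$-Lipschitz, $\|\epsilon_j\|\le\eb$ and $\|\nu_j\|\le\nb$.
\end{itemize}
No bound is placed on $\|z_j\|$.

We now define the two-variable program. For an integer $k\ge S$, call $(m,a,\vartheta)$ \emph{$k$-admissible} if $m\ge1$ is an integer, $a\ge\vartheta\ge0$, and
\begin{equation}
Sa^2+m\vartheta^2\le1+\delta,\qquad Sa^2+(k-S)\vartheta^2\le2\delta. \label{eq:adm}
\end{equation}
Put $w=(\sqrt S\,a,\sqrt m\,\vartheta)^T$ and $Q=(1+\delta)I-ww^T\succeq0$. For $d,\varepsilon\in\R^2$, consider
\begin{equation}
\min_{x\in\R^2}\ \|\varepsilon-Q^{1/2}x\|^2+\gamma\big(\sqrt m\,|x_2|-\sqrt S\,x_1\big)+\kappa\|x-d\|^2. \label{eq:planar}
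\end{equation}
Here $x_1$ represents an error spread evenly over the true support, and $x_2$ an error spread evenly over $m$ other coordinates. Let $\Psi_k(D)$ be the supremum of the norm of the minimizer over all $k$-admissible triples, all $\|d\|\le D$ and all $\|\varepsilon\|\le\eb$. This is an optimization over seven scalars, whatever the dimension of the original problem. Finally, set
\[
r^{(k)}_0=r_0,\qquad r_n^{(k)}=\Psi_k\big(\fs r^{(k)}_{n-1}+\nb\big).
\]
Since $\Psi_k$ is nondecreasing, this sequence is monotone. We denote its limit, possibly infinite, by $r^{(k)}_\infty$.

\begin{thm}\label{thm:main}
For every $n$, $\E_n(K)\ge r_n^{(K)}$. Suppose in addition that
\begin{equation}
\fs\ge1,\qquad\text{or}\qquad \fs<1\ \text{ and }\ r_\infty^{(K-2)}\le\frac{\nb}{1-\fs}. \label{eq:useful}
\end{equation}
Then, for every $n$,
\begin{equation}
r_n^{(K)}\ \le\ \E_n(K)\ \le\ \max\big\{r_n^{(K-2)},\,r_\infty^{(K-2)}\big\}. \label{eq:main}
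\end{equation}
Moreover, if $K>S+2$, then for all $D\ge0$, with or without \eqref{eq:useful},
\begin{equation}
\Big(1-\frac{3(2+\kappa)}{\kappa(K-S-2)}\Big)\Psi_{K-2}(D)\le\Psi_K(D)\le\Psi_{K-2}(D). \label{eq:gap}
\end{equation}
\end{thm}

All proofs are in the Appendix. By \eqref{eq:main}, the worst-case steady-state error lies between $r_\infty^{(K)}$ and $r_\infty^{(K-2)}$. If the filter starts above the latter value, then $r_n^{(K)}\le\E_n(K)\le r_n^{(K-2)}$ at every step. In the notation $K=S+2q$ of \cite{CBR}, the two sides are the same formula evaluated at $q$ and at $q-1$.

Condition \eqref{eq:useful} has a direct meaning. For $\fs<1$, the predictor $\widehat z_n=f_n(\widehat z_{n-1})$ uses no measurements and has steady-state error at most $\nb/(1-\fs)$. If \eqref{eq:useful} fails, the lower bound of the theorem shows that BPDN-DF does worse than this on some system satisfying RIP$(K-2,\delta)$.

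\section{Convergence Rates and Stability}

For moderate errors, the second coordinate in \eqref{eq:planar} does not affect the worst case. Both the shift in order and condition \eqref{eq:useful} then disappear. Define
\[
\chi=\sqrt{\frac{2\delta(1-\delta)S}{K-S-1}},\qquad
\mathcal I=\Big[\frac{\eb}{2\sqrt{1-\delta}},\ \frac{\gamma\sqrt S}{2\chi}\Big].
\]

\begin{thm}\label{thm:closed}
Suppose that $\beta<1$, and let
\[
\rho=\frac{\tfrac12\gamma\sqrt S+\sqrt{1-\delta}\,\eb+\kappa\nb}{1+\kappa-\delta-\kappa\fs}.
\]
If $r_0,\rho\in\mathcal I$, then for every $n$,
\begin{equation}
\E_n(K)=\beta^nr_0+(1-\beta^n)\rho. \label{eq:closed}
\end{equation}
Without the condition $r_0,\rho\in\mathcal I$, the right side remains a lower bound on $\E_n(K)$.
\end{thm}

Compared with \eqref{eq:old}, the bias $(1+\delta)(1+\kappa)\gamma\sqrt q$ becomes $\gamma\sqrt S/2$, the noise factor $\sqrt{1+\delta}$ becomes $\sqrt{1-\delta}$, and $b$ is gone. An initial error below $\mathcal I$ can be rounded up to obtain an upper bound. The lower endpoint is automatic for $\rho$ when $\kappa(1-\fs)\le1-\delta$. The upper endpoint is met for all large $\gamma$ when
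\begin{equation}
\kappa(\fs-1)<1-\delta-\chi. \label{eq:margin}
\end{equation}
For example, if $K=5S+1$, $\delta=1/3$ and $\fs=1$, then $\rho\in\mathcal I$ exactly when $\gamma\sqrt S/2\ge\sqrt{2/3}\,\eb+\kappa\nb$.

Large errors are instead controlled by the triples for which $Q$ is singular. Let
\[
\sigma_k=\min\Big\{\frac{m\vartheta-Sa}{\sqrt{1+\delta}}:\ (m,a,\vartheta)\text{ is $k$-admissible},\ Sa^2+m\vartheta^2=1+\delta\Big\}.
\]

\begin{thm}\label{thm:large}
The function $D-\Psi_k(D)$ is nondecreasing and tends to $\gamma\sigma_k/(2\kappa)$ as $D\to\infty$. If $\delta<\delta_\star(k/S)$, then $\sigma_k>0$. Furthermore:
\begin{enumerate}
\item If $\fs<1$, then $\sup_n\E_n(K)<\infty$.
\item If $\fs=1$ and $2\kappa\nb<\gamma\sigma_{K-2}$, then $\limsup_n\E_n(K)$ is bounded independently of $r_0$. If $\fs=1$ and $2\kappa\nb>\gamma\sigma_K$, then $\E_n(K)$ grows at least linearly.
\item If $\fs>1$, then $\E_n(K)\ge(\fs)^n(r_0-c)+c$, where $c=\big(\gamma\sigma_K/(2\kappa)-\nb\big)/(\fs-1)$.
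\end{enumerate}
\end{thm}

Thus, in the worst case, a measurement update removes at most a fixed amount from a large error. For expanding dynamics, no fixed $\gamma$ and $\kappa$ guarantee stability from every initialization, even when $\beta<1$.

The reduction also covers static BPDN. If $\kappa=0$ and $\sigma_{K-2}>0$, the worst-case error under RIP$(K,\delta)$ lies between $\Psi_K$ and $\Psi_{K-2}$. In this case $\Psi_k$ does not depend on $D$, and suprema are taken over all minimizers.

\section{Conclusions}

The worst-case behavior of BPDN-DF is captured by errors that take one value on the true support and one value on a block of other coordinates. This yields the steady-state error and the descent to it up to a shift of two in the RIP order, and exactly on the range $\mathcal I$.

Two limitations remain. First, outside $\mathcal I$ we have not determined the worst case of a step with $\Psi_{K-2}(D)>D$. This is the reason for \eqref{eq:useful} and for the maximum in \eqref{eq:main}. Second, our extremal systems have time-varying affine dynamics and measurement matrices of rank at least $N-1$. The upper bounds apply to every RIP system, but knowledge of a particular dynamics or measurement ensemble may allow smaller ones.

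\section{Appendix}

We first record the optimality conditions and prove a lemma on locally PSD matrices. We use it to reduce one step of the filter to \eqref{eq:planar}, and then iterate in time. Throughout, $\alpha=1-\delta$, $L=1+\delta$ and $\tau=\gamma/2$.

\subsection{Optimality Conditions}

Fix a time $n$ and omit its subscript. Write $h=e_n$ and $d=f_n(\widehat z_{n-1})-z_n$. Then
\begin{equation}
\|d\|\le\fs\|e_{n-1}\|+\nb, \label{eq:pred}
\end{equation}
and the minimizer of \eqref{eq:filter} is characterized by
\begin{equation}
(G^TG+\kappa I)h+\tau s=\kappa d+G^T\epsilon,\qquad s\in\partial\|\cdot\|_1(z+h). \label{eq:kkt}
\end{equation}
When bounding $\|h\|$ from above, we assume $h\ne0$, keep only the coordinates in its support, and change signs so that all $h_i>0$. This preserves the RIP and the equation in \eqref{eq:kkt}, and does not increase $\|d\|$. If $T$ is the remaining part of the support of $z$, then
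\[
|T|\le S,\qquad |s_i|\le1\ \ (i\in T),\qquad s_i=1\ \ (i\notin T).
\]
With $\lambda=\|Gh\|^2/\|h\|^2$, the inner product of \eqref{eq:kkt} with $h/\|h\|$ gives
\begin{equation}
(\lambda+\kappa)\|h\|+\tau\frac{\|h_{T^c}\|_1}{\|h\|}\le\kappa\|d\|+\tau\sqrt S+\sqrt\lambda\,\eb. \label{eq:energy}
\end{equation}

Likewise, the minimizer of \eqref{eq:planar} is characterized by
\begin{equation}
(Q+\kappa I)x+\tau\big(-\sqrt S,\ \sqrt m\,\varsigma\big)^T=\kappa d+Q^{1/2}\varepsilon,\qquad\varsigma\in\partial|\cdot|(x_2). \label{eq:pkkt}
\end{equation}
For $x\ne0$ and $\lambda=x^TQx/\|x\|^2\in[0,L]$, this gives
\begin{equation}
(\lambda+\kappa)\|x\|+\tau\frac{\sqrt m|x_2|-\sqrt S|x_1|}{\|x\|}\le\kappa\|d\|+\sqrt\lambda\,\eb. \label{eq:penergy}
\end{equation}
In particular, $\Psi_k$ is finite. The minimizer is a proximal map of $d$, hence nonexpansive in $d$, so $\Psi_k$ is $1$-Lipschitz. Choosing $\vartheta=0$, $Sa^2=L-\lambda$, $d=(D,0)^T$ and $\varepsilon=(\eb,0)^T$ shows that
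\begin{equation}
\Psi_k(D)\ge\Phi(D):=\max_{\alpha\le\lambda\le L}\frac{\kappa D+\tau\sqrt S+\sqrt\lambda\,\eb}{\kappa+\lambda}. \label{eq:phi}
\end{equation}

\subsection{Locally PSD Matrices}

For a symmetric $p\times p$ matrix $B$ and $\pi\in[0,1]^p$, define $B^\pi$ by
\[
B^\pi_{ii}=B_{ii},\qquad B^\pi_{ij}=\sqrt{\pi_i\pi_j}\,B_{ij}\quad(i\ne j).
\]

\begin{lemma}\label{lem:local}
Let $K\ge1$ be an integer. If all principal submatrices of $B$ of size at most $K$ are PSD and $\sum_i\pi_i\le K-1$, then $B^\pi\succeq0$.
\end{lemma}

\begin{proof}
It suffices to prove the statement with ``positive definite'' in both hypothesis and conclusion, since we can add $\eta I$ and let $\eta\downarrow0$. We use induction on $K$. For $K=1$, $B^\pi$ is the diagonal of $B$.

Let $K\ge2$. By diagonal scaling, assume $B=I-O$, where $O$ has zero diagonal. Suppose the conclusion fails. Then the maximum $\ell$ of $\lambda_{\max}(O^\pi)$ over the compact set of feasible $\pi$ satisfies $\ell\ge1$. Replacing $O$ by $O/\ell$ preserves the hypothesis, so assume $\ell=1$.

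Take a maximizing $\pi$ and a nonzero $x$ with $O^\pi x=x$, and delete the coordinates where $x_i=0$. At least two coordinates remain, and $\pi_i>0$ on each. The vector $y_i=\sqrt{\pi_i}\,x_i$ satisfies $(Oy)_i=y_i/\pi_i$, and after sign changes $y>0$. For each feasible positive $\widetilde\pi$, maximality gives $y^TOy\le\sum_iy_i^2/\widetilde\pi_i$, with equality at $\pi$. Hence
\begin{equation}
\pi\text{ minimizes }\textstyle\sum_iy_i^2/\widetilde\pi_i\text{ over feasible positive }\widetilde\pi. \label{eq:minpi}
\end{equation}

Let $\pi_1$ be the largest weight, and put $o_i=O_{i1}$ for $i>1$. The Schur complement $B'=(B_{ij}-o_io_j)_{i,j>1}$ satisfies the hypothesis with $K-1$ in place of $K$. In particular, $|o_i|<1$.

If $\pi_1=1$, the Schur complement of the first entry of $B^\pi$ is
\[
(B')^{(\pi_2,\pi_3,\dots)}+\diag\big((1-\pi_i)o_i^2\big).
\]
It is positive definite by induction, which contradicts $B^\pi x=0$.

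If $\pi_1<1$, then \eqref{eq:minpi} forces $\sum_i\pi_i=K-1$ and $\pi\propto y$. Rescale so that $y=\pi$. Every entry of $O\pi$ is then $1$. With all sums below taken over indices greater than $1$, this gives
\begin{equation}
\sum_io_i\pi_i=1,\qquad\sum_{i,j}O_{ij}\pi_i\pi_j=K-1-2\pi_1. \label{eq:sums}
\end{equation}
Set
\[
c=\frac{1-\pi_1}{\sum_i|o_i|\pi_i}\in(0,1-\pi_1],\qquad\pi_i'=\pi_i(1-c|o_i|)\in(0,1].
\]
Then $\sum_i\pi'_i=K-2$. Since $1-c^2\ge1-c\ge\pi_1\ge\pi_i$,
\[
\frac{1-o_i^2}{1-c|o_i|}=1+c|o_i|-\frac{(1-c^2)o_i^2}{1-c|o_i|}\le1+c|o_i|-\pi_io_i^2.
\]
Multiplying by $\pi_i$ and summing gives
\[
\sum_iB'_{ii}\frac{\pi_i^2}{\pi_i'}\le K-2\pi_1-\sum_i\pi_i^2o_i^2.
\]
On the other hand, \eqref{eq:sums} gives
\[
\sum_{i\ne j}B'_{ij}\pi_i\pi_j=-(K-2\pi_1)+\sum_i\pi_i^2o_i^2.
\]
Adding these shows that the quadratic form of $(B')^{\pi'}$ is nonpositive at the nonzero vector $(\pi_i/\sqrt{\pi_i'})_{i>1}$. This contradicts the induction hypothesis.
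\end{proof}

From now on, $B=LI-G^TG$. By the RIP, both $B$ and $2\delta I-B$ satisfy the hypothesis of the lemma. Therefore
\begin{equation}
0\preceq B^\pi\preceq2\delta I\qquad\text{whenever }\textstyle\sum_i\pi_i\le K-1. \label{eq:two}
\end{equation}
Also $0\le B_{ii}\le2\delta$, and if $B_{ii}=0$ then the $i$th row of $B$ vanishes.

\subsection{Single-Step Bound}

\begin{lemma}\label{lem:step}
For any solution of \eqref{eq:kkt}, there is $\omega\ge0$ such that
\begin{equation}
\sqrt{\|h\|^2+\omega}\le\Psi_{K-2}\big(\sqrt{\|d\|^2+\omega}\big). \label{eq:omega}
\end{equation}
Consequently, if $\|d\|\le D$ and $\Psi_{K-2}(D)\le D$, then $\|h\|\le\Psi_{K-2}(D)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a diagonal correction.} For $\theta\ge0$, put
\[
\Delta_i=\frac{\max\{\theta-(Bh)_i,0\}}{h_i},\qquad\pi_i=\frac{B_{ii}}{B_{ii}+\Delta_i},
\]
with $\pi_i=0$ if $B_{ii}=0$. Each $\pi_i$ is continuous in $\theta$ and tends to zero as $\theta\to\infty$. Choose the smallest $\theta\ge0$ for which $\sum_i\pi_i\le K-1$. Equality holds if $\theta>0$.

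Let $\widetilde B=B+\diag(\Delta_i)$ and $\Pi=\diag(\pi_i)$, so that $\Pi^{1/2}\widetilde B\Pi^{1/2}=B^\pi$. Coordinates with $\pi_i=0$ have zero rows in $B$. It therefore follows from \eqref{eq:two} that $\widetilde B\succeq0$. By construction, $(\widetilde Bh)_i=\max\{(Bh)_i,\theta\}$. Define
\[
\xi=(h^T\widetilde Bh)^{1/2},\qquad v=\widetilde Bh/\xi,\qquad\vartheta=\theta/\xi.
\]
If $\xi=0$, then $\widetilde Bh=0$ and $\theta=0$, and we set $v=0$ and $\vartheta=0$. In both cases $\widetilde Bh=\xi v$ and $\ip vh=\xi$, and Cauchy--Schwarz gives $vv^T\preceq\widetilde B$.

Every $v_i$ is at least $\vartheta$. If $v_i>\vartheta$, then $(Bh)_i>\theta\ge0$, so $\Delta_i=0$ and $\pi_i=1$. Put $X=\sum_i(v_i^2-\vartheta^2)$. Since $\Pi^{1/2}vv^T\Pi^{1/2}\preceq B^\pi\preceq2\delta I$,
\begin{equation}
X+(K-1)\vartheta^2=\sum_i\pi_iv_i^2\le2\delta. \label{eq:budget}
\end{equation}

\emph{Step 2: reduction to rank one.} Let $\mu_i=L/(L+\Delta_i)$, $\mu=\sum_i\mu_i$ and $\Lambda=\diag(\sqrt{\mu_i})$. Since $B_{ii}\le L$, we have $\pi_i\le\mu_i\le1$. Set
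\begin{gather*}
h'=\Lambda^{-1}h,\qquad s'=\Lambda s,\qquad w'=\Lambda v,\qquad G'=G\Lambda,\\
d'=h'+\Lambda(d-h),\qquad Q'=LI-w'w'^T.
\end{gather*}
Then $G'^TG'=LI-\Lambda\widetilde B\Lambda\preceq Q'$, and $G'^TG'h'=Lh'-\xi w'=Q'h'$. In particular $Q'\succeq0$, so
\begin{equation}
\|w'\|^2=X+\mu\vartheta^2\le L. \label{eq:wnorm}
\end{equation}
Multiplying \eqref{eq:kkt} by $\Lambda$ gives
\begin{equation}
(Q'+\kappa I)h'+\tau s'=\kappa d'+G'^T\epsilon. \label{eq:rankone}
\end{equation}
Let $\omega=\|h'\|^2-\|h\|^2\ge0$. Then
\[
\|d'\|^2\le\|h'\|^2+2\ip h{d-h}+\|d-h\|^2=\|d\|^2+\omega.
\]
To prove \eqref{eq:omega}, it is therefore enough to show that $\|h'\|\le\Psi_{K-2}(\|d'\|)$.

Suppose first that $\xi^2\le2\delta\|h'\|^2$. Then $\|G'h'\|^2=h'^TQ'h'=\lambda\|h'\|^2$ with $\lambda\in[\alpha,L]$. Also $\ip{s'}{h'}=\ip sh\ge-\sqrt S\|h'\|$. The inner product of \eqref{eq:rankone} with $h'$ gives $\|h'\|\le\Phi(\|d'\|)$, which suffices by \eqref{eq:phi}.

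We may thus assume that $\xi^2>2\delta\|h'\|^2$. Since $\xi=\ip{w'}{h'}$, we have $\|w'\|^2>2\delta$. By \eqref{eq:budget} and \eqref{eq:wnorm}, this forces $\vartheta>0$. Hence $\mu\ge\sum_i\pi_i=K-1\ge S+1$.

\emph{Step 3: projection to the plane.} Define
\[
m=\lfloor\mu\rfloor-S\ge1,\qquad Sa^2=X+(\mu-m)\vartheta^2,\qquad a\ge0.
\]
Because $S\le\mu-m<S+1$, equations \eqref{eq:budget} and \eqref{eq:wnorm} show that $(m,a,\vartheta)$ is $(K-2)$-admissible. Its vector $w$ satisfies $\|w\|=\|w'\|$ and $X+S\vartheta^2\le w_1^2\le2\delta$.

Let $\mathcal C\subset\R^2_{\ge0}$ be the convex cone generated by $w$ and $(1,0)^T$. The cosine of the angle between $h'$ and $w'$ exceeds $\sqrt{2\delta}/\|w\|\ge w_1/\|w\|$, so this angle is smaller than the opening of $\mathcal C$. Hence there is $x\in\mathcal C$ with $\|x\|=\|h'\|$ and $\ip xw=\ip{h'}{w'}$. The pairs $(w,x)$ and $(w',h')$ have the same Gram matrix, and $h'$ has at least $\mu\ge2$ coordinates. We can therefore choose a matrix $U$ with two orthonormal columns such that $Uw=w'$ and $Ux=h'$.

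Now $(G'U)^T(G'U)\preceq U^TQ'U=Q$. Thus $G'U=HQ^{1/2}$ for some $H$ of operator norm at most one. Applying $U^T$ to \eqref{eq:rankone} gives
\begin{equation}
(Q+\kappa I)x+\tau\overline s=\kappa U^Td'+Q^{1/2}\varepsilon, \label{eq:proj}
\end{equation}
where $\overline s=U^Ts'$, and $\varepsilon=H^T\epsilon$ has norm at most $\eb$.

Let $s^\ast=(-\sqrt S,\sqrt m)^T$ and $\zeta=\overline s-s^\ast$. We claim that
\begin{equation}
\ip\zeta u\ge0\qquad\text{for all }u\in\mathcal C. \label{eq:cone}
\end{equation}
Since $(v_i-\vartheta)^2\le v_i^2-\vartheta^2$,
\begin{equation}
\sum_{i\in T}\mu_iv_i^2+\sum_{i\notin T}\mu_i(v_i-\vartheta)^2\le X+S\vartheta^2\le w_1^2. \label{eq:head}
\end{equation}
The triangle inequality then gives $\|w'-\vartheta s'\|\le w_1+\vartheta\sqrt S$. The first coordinate of $U^T(w'-\vartheta s')$ is $w_1-\vartheta\overline s_1$. Hence $\overline s_1\ge-\sqrt S$, which is $\zeta_1\ge0$. Next, \eqref{eq:head} and Cauchy--Schwarz give
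\[
\ip{\overline s}w=\sum_i\mu_is_iv_i\ge(\mu-S)\vartheta-\sqrt S\,w_1\ge m\vartheta-\sqrt S\,w_1=\ip{s^\ast}w.
\]
This proves \eqref{eq:cone} for both generators of $\mathcal C$.

\emph{Step 4: moving to the extreme subgradient.} The formula
\[
(Q+\kappa I)^{-1}u=\frac1{L+\kappa}\Big(u+\frac{\ip wu}{L+\kappa-\|w\|^2}\,w\Big)
\]
shows that $(Q+\kappa I)^{-1}$ maps $\mathcal C$ into itself. For $0\le t\le1$, let
\[
x(t)=x+t\tau(Q+\kappa I)^{-1}\zeta.
\]
This vector solves \eqref{eq:proj} with $\overline s$ replaced by $(1-t)\overline s+ts^\ast$. By \eqref{eq:cone} and the symmetry of $Q$, we have $\ip{x(t)}u\ge\ip xu$ for all $u\in\mathcal C$. Taking $u=x$ and $u=(1,0)^T$ gives $\|x(t)\|\ge\|x\|=\|h'\|$ and $x_1(t)\ge0$.

If $x_2(1)\ge0$, then $x(1)$ satisfies \eqref{eq:pkkt} with $\varsigma=1$ and with $U^Td'$ in place of $d$. Hence $\|h'\|\le\Psi_{K-2}(\|d'\|)$.

Otherwise $x_2(t)=0$ for some $t\in[0,1)$. The first coordinate of $(1-t)\overline s+ts^\ast$ is at least $-\sqrt S$, so the first row of the equation for $x(t)$ gives
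\[
(Q_{11}+\kappa)\|x(t)\|\le\kappa\|d'\|+\tau\sqrt S+\sqrt{Q_{11}}\,\eb.
\]
Since $Q_{11}=L-w_1^2\in[\alpha,L]$, we obtain $\|h'\|\le\Phi(\|d'\|)$. This proves \eqref{eq:omega}.

For the last assertion, put $R=\Psi_{K-2}(D)\le D$ and write $\sqrt{D^2+\omega}=D+g$. Since $\Psi_{K-2}$ is nondecreasing and $1$-Lipschitz,
\[
\|h\|^2+\omega\le(R+g)^2\le R^2+2Dg+g^2=R^2+\omega.\qedhere
\]
\end{proof}

\subsection{Temporal Recursion}

We now prove Theorem~\ref{thm:main}.

\emph{Upper bound.} Omit the index $K-2$, and assume $r_\infty<\infty$, since otherwise there is nothing to prove. Put $D_\infty=\fs r_\infty+\nb$. Continuity and \eqref{eq:useful} give $\Psi(D_\infty)=r_\infty\le D_\infty$. As $\Psi$ is $1$-Lipschitz, $\Psi(D)\le D$ for all $D\ge D_\infty$.

Let $R_n=\max\{r_n,r_\infty\}$ and $D_n=\fs R_{n-1}+\nb\ge D_\infty$. By monotonicity, $\Psi(D_n)=R_n$. If $\|e_{n-1}\|\le R_{n-1}$, then \eqref{eq:pred} and Lemma~\ref{lem:step} give $\|e_n\|\le R_n$. The bound follows by induction.

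\emph{Lower bound.} We first realize any $K$-admissible instance of \eqref{eq:planar}, with minimizer $x$, as one step of the filter. Take disjoint index sets $T$ and $J$ of sizes $S$ and $m$. Let $V$ have columns $\mathbf 1_T/\sqrt S$ and $\mathbf 1_J/\sqrt m$, and set
\[
G=(LI-Vww^TV^T)^{1/2},\qquad z=-b\mathbf 1_T,\qquad b>\|x\|.
\]
By \eqref{eq:adm}, the $K$ largest squared entries of $Vw$ sum to at most $2\delta$, so $G$ satisfies RIP$(K,\delta)$. Also $GV=VQ^{1/2}$. Take the measurement noise to be $V\varepsilon$ and the prediction to be $z+Vd$. Multiplying \eqref{eq:pkkt} by $V$ gives \eqref{eq:kkt} with $h=Vx$ and the valid subgradient $s=-\mathbf 1_T+\varsigma\mathbf 1_J$. The filter error is therefore $Vx$.

Now fix $n$ and $\eta>0$, and put $\varrho_0=r_0$. For $j=1,\dots,n$, choose an instance with $\|d_j\|\le\fs\varrho_{j-1}+\nb$ whose minimizer has norm
\[
\varrho_j\ge\Psi_K(\fs\varrho_{j-1}+\nb)-\eta.
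\]
Realize all of these instances in one sufficiently large dimension, with the same $T$ and the same sufficiently large $b$. The state $z$ is then constant in time. Start with any $e_0$ of norm $r_0$.

Suppose that $\|e_{j-1}\|=\varrho_{j-1}$. Write $V_jd_j=u_j-\nu_j$ with $\|u_j\|\le\fs\varrho_{j-1}$ and $\|\nu_j\|\le\nb$. Choose a matrix $F_j$ of norm at most $\fs$ with $F_je_{j-1}=u_j$, and let
\[
f_j(y)=z-\nu_j+F_j(y-z).
\]
Then $z=f_j(z)+\nu_j$ and $f_j(\widehat z_{j-1})=z+V_jd_j$, so $\|e_j\|=\varrho_j$. As $\eta\to0$, continuity of $\Psi_K$ gives $\varrho_n\to r_n^{(K)}$.

\emph{Comparison of orders.} The second inequality in \eqref{eq:gap} is immediate from \eqref{eq:adm}. For the first, let $g=K-S-2$, and let $x$ be the minimizer of a $(K-2)$-admissible instance with $\|d\|\le D$. If $m\le g$, then $\|w\|^2\le2\delta$, and \eqref{eq:penergy} gives $\|x\|\le\Phi(D)\le\Psi_K(D)$.

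If $m>g$, keep $w$ fixed and replace $m$ by $m'=\lceil m(g+2)/g\rceil\le m(1+3/g)$. The new instance is $K$-admissible. If $x_2=0$, the minimizer is unchanged. Otherwise, the second row of \eqref{eq:pkkt}, together with \eqref{eq:phi} at $\lambda=L$, gives
\[
\tau\sqrt m\le\kappa D+\sqrt L\,\eb+(L+\kappa)\|x\|\le2(L+\kappa)\Psi_{K-2}(D).
\]
By strong convexity, the minimizer moves by at most
\[
\frac{\tau(\sqrt{m'}-\sqrt m)}{\kappa}\le\frac{3\tau\sqrt m}{2\kappa g}\le\frac{3(2+\kappa)}{\kappa g}\,\Psi_{K-2}(D).
\]
Taking the supremum over instances proves \eqref{eq:gap}. \hfill$\square$

\subsection{Closed-Form Bound}

We next prove Theorem~\ref{thm:closed}. Let $\rho_n$ be the right side of \eqref{eq:closed}. It satisfies
\begin{equation}
(\alpha+\kappa)\rho_n=\kappa(\fs\rho_{n-1}+\nb)+\tau\sqrt S+\sqrt\alpha\,\eb. \label{eq:rho}
\end{equation}
By \eqref{eq:phi} at $\lambda=\alpha$ and induction, $\rho_n\le r_n^{(K)}\le\E_n(K)$.

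For the upper bound, note that $r_0,\rho\in\mathcal I$ implies $\rho_n\in\mathcal I$ for all $n$. Assume that $\|e_{n-1}\|\le\rho_{n-1}$, and suppose that $h=e_n$ has $\|h\|>\rho_n$. Put
\[
\theta=\frac{\|h_{T^c}\|_1}{K-S-1},\qquad y=\frac{\|h_{T^c}\|_1}{\|h\|\sqrt{K-S-1}}.
\]
Take $\pi_i=1$ on $T$ and $\pi_i=h_i/(h_i+\theta)$ off $T$. These weights sum to at most $K-1$. With $u_i=h_i/\sqrt{\pi_i}$, inequality \eqref{eq:two} and $B_{ii}\ge0$ give
\[
h^TBh\le u^TB^\pi u\le2\delta\|u\|^2=2\delta(1+y^2)\|h\|^2.
\]
Hence $\lambda=\|Gh\|^2/\|h\|^2$ satisfies
\begin{equation}
\alpha-\lambda\le\min\{\alpha,2\delta y^2\}\le\sqrt{2\delta\alpha}\,y. \label{eq:transfer}
\end{equation}
Combining \eqref{eq:pred}, \eqref{eq:energy} and \eqref{eq:rho} gives
\begin{equation}
(\lambda-\alpha)\rho_n+\tau\sqrt{K-S-1}\,y<(\sqrt\lambda-\sqrt\alpha)\,\eb. \label{eq:contra}
\end{equation}
If $\lambda\ge\alpha$, this is impossible because $(\sqrt\lambda+\sqrt\alpha)\rho_n\ge2\sqrt\alpha\,\rho_n\ge\eb$. If $\lambda<\alpha$, the right side of \eqref{eq:contra} is nonpositive. The left side is nonnegative by \eqref{eq:transfer}, since $\rho_n\in\mathcal I$ gives $\sqrt{2\delta\alpha}\,\rho_n\le\tau\sqrt{K-S-1}$. Both cases are contradictory, so $\|e_n\|\le\rho_n$. \hfill$\square$

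\subsection{Large Errors and the Static Case}

We finally prove Theorem~\ref{thm:large}. The set defining $\sigma_k$ is nonempty, as one sees by taking $a=\vartheta$ and $m$ large. On this set $m\vartheta^2\ge\alpha$, so the objective tends to infinity with $m$ and the minimum is attained.

Take a minimizing triple, and let $u=w/\sqrt L$ and $d=Du$. Since $Qu=0$, the inner product of \eqref{eq:pkkt} with $u$ gives
\begin{equation}
\Psi_k(D)\ge\ip xu\ge D-\tau\sigma_k/\kappa. \label{eq:linear}
\end{equation}
The function $D-\Psi_k(D)$ is nondecreasing because $\Psi_k$ is $1$-Lipschitz. To find its limit, let $D\to\infty$ and choose instances with $\|d\|\le D$ and $\|x\|\ge\Psi_k(D)-1/D$. Put $u=(|x_1|,|x_2|)^T/\|x\|$. By \eqref{eq:penergy},
\begin{equation}
\kappa(\|x\|-D)+\lambda\|x\|+\tau(\sqrt m\,u_2-\sqrt S\,u_1)\le\sqrt\lambda\,\eb. \label{eq:asym}
\end{equation}
The first term is bounded below by \eqref{eq:linear}. Hence $\lambda\to0$ and $\sqrt m\,u_2$ stays bounded. Since $\ip wu^2\ge L-\lambda$, $\ip wu\ge0$ and $\|w\|^2\le L$, we get $w-\sqrt L\,u\to0$. As $w_1^2\le2\delta<L$, the coordinate $u_2$ stays away from zero, so $m$ is bounded. Along a subsequence, the triples therefore converge to a $k$-admissible triple with $\|w\|^2=L$. Passing to the limit in \eqref{eq:asym} gives $\lim(D-\Psi_k(D))\ge\tau\sigma_k/\kappa$, and \eqref{eq:linear} gives equality.

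Suppose that $\sigma_k\le0$. A minimizing triple then has $m\vartheta\le Sa$. With $y=\vartheta/a\in[0,1]$ and $t=k/S$, we obtain $L\le Sa^2(1+y)$, and so
\[
\frac{2\delta}{1+\delta}\ge\frac{1+(t-1)y^2}{1+y}.
\]
The right side is minimized at $y=1$ when $t\le4/3$, and at $y=\sqrt{t/(t-1)}-1$ otherwise. In both cases the minimum equals $2\delta_\star(t)/(1+\delta_\star(t))$. Thus $\delta\ge\delta_\star(t)$.

Part 1 follows from \eqref{eq:pred} and \eqref{eq:energy}, which give
\[
\|e_n\|\le\fs\|e_{n-1}\|+\nb+\tau\sqrt S/\kappa+\eb/(2\sqrt\kappa).
\]
For the first claim of part 2, the limit just computed gives a constant $R$, independent of $r_0$, such that $\Psi_{K-2}(r+\nb)<r$ for all $r\ge R$. The monotone sequence $r_n^{(K-2)}$ is then bounded by $\max\{r_0,R\}$. Its limit is a fixed point and so is less than $R$, and Theorem~\ref{thm:main} applies. The second claim of part 2, and part 3, follow by iterating \eqref{eq:linear} in the lower bound of Theorem~\ref{thm:main}. \hfill$\square$

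For the static case $\kappa=0$, inequality \eqref{eq:phi}, the single-step realization of planar instances, and Steps 1--3 of Lemma~\ref{lem:step} are unchanged. Step 4 needs $\|w\|^2<L$. If $\|w\|^2=L$, the inner product of \eqref{eq:proj} with $w$ gives $\ip{\overline s}w=0$. Then \eqref{eq:cone} gives $m\vartheta-Sa\le0$, contradicting $\sigma_{K-2}>0$. Step 4 therefore applies and yields $\|h\|\le\|h'\|\le\Psi_{K-2}$.

\end{document}
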